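# A Rescaling Approach to Banded Monotone Complementarity Problems with Polylogarithmic Parallel Time per Digit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider solvable complementarity problems whose mapping is a monotone affine map plus monotone Lipschitz terms in boundedly many variables, and whose sparsity graph has bounded treewidth. Let $N$ count the variables and terms, and let $\Lambda$ bound the data and one solution. A rescaling algorithm is shown to reach residual $\varepsilon$ in $O(1+\log(\Lambda/\varepsilon)/\log N)$ iterations, without assumptions on uniqueness, nondegeneracy or conditioning. An iteration takes $O(\log^2N)$ parallel steps on polynomially many processors, if subproblems of fixed dimension count as single steps. For linear complementarity problems, including linear and convex quadratic programs of bounded treewidth, the parallel time per digit is polylogarithmic in the bit model. The degree of the processor bound grows with the treewidth. Unless NC = P, the dependence on the number of digits cannot be made polylogarithmic.

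*Key words:* Complementarity problem, Banded matrix, Treewidth, Rescaling, Parallel complexity.

## 1. Introduction

For $F:R^n\to R^n$, the complementarity problem NCP$(F)$ asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1.1}$$

Its solutions are the zeros of the residual $H(x)=\min\{x,F(x)\}$.

Ma, Nie and Liang [1], following Chen, Qi and Sun [2], solve $H(x)=0$ by a smoothing Newton method. On a tridiagonal problem they report four iterations in every dimension tested, from 10 to 480. Their theory gives no iteration bound, and their matrix is well conditioned. This suggests a question. Is the band structure by itself enough to make the sequential work essentially independent of the dimension?

The general bounds do not settle this. The estimates of Burke and Xu [3] for non-interior methods are polynomial in a condition number. Path following avoids that dependence, but its standard bound is $O(\sqrt n)$ iterations per digit, both for interior methods [4] and for a recent smoothing Newton method [5]. Dong, Lee and Ye [6] solve linear programs of small treewidth in nearly linear sequential time by making these iterations cheap.

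General linear programming is P-complete [7]. Fast parallel algorithms exist for positive linear programs, with time polynomial in $1/\varepsilon$ [8], and for flow problems of bounded treewidth [9]. Bounded treewidth also permits a solution by discretization [10], but the size of the discrete problem is exponential in the number of digits. We know of no published algorithm with polynomial work and polylogarithmic parallel time per digit, even for linear programs of fixed bandwidth.

In this paper we give such an algorithm. Let

$$F(x)=Ax+a+\sum_l E_l^T\Phi_l(E_lx). \tag{1.2}$$

Here $A$ is positive semidefinite and possibly nonsymmetric, $E_l$ selects at most $d$ coordinates, and each term $\Phi_l$ is monotone and Lipschitz continuous. The *graph of $F$* has a vertex for each variable and each term. It joins $x_i$ to $x_j$ if $A_{ij}$ or $A_{ji}$ is nonzero, and joins each term to its variables. Let $N\ge2$ be the number of vertices and $w$ a bound on the treewidth. For example, a linear problem with $A_{ij}=0$ for $|i-j|>w$ has treewidth at most $w$.

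Fix $w$ and $d$, and suppose that the data and some solution are bounded by $\Lambda$. We prove that residual $\varepsilon$ can be reached in

$$O\bigl(\log N\cdot\log(N\Lambda/\varepsilon)\bigr)$$

parallel steps on $N^{O(1)}$ processors, where subproblems of fixed dimension count as single steps (Theorem 4.4). The number of processors does not depend on $\Lambda$ or $\varepsilon$. For linear problems we obtain a corresponding bound on bit operations (Theorem 4.5).

The algorithm is not a Newton method with a line search. It keeps a neighborhood of each pair of complementary variables, samples the complementarity relation inside it, and discards the samples that cannot be extended to a near-solution. Two facts drive the proof.

- Monotonicity forces the remaining samples close to an affine subspace on which the complementarity form of differences vanishes. A rescaling that preserves this form therefore shrinks all neighborhoods at once.
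- The linear equations enter only through an orthogonal projector. Its norm and its off-diagonal ranks stay bounded under all these rescalings, so the discarding can be done by a dynamic program of polynomial size.

Several ingredients have precedents. Alternating a coarse computation with rescaling is the principle of Chubanov's method [11]. Successively refined grids appear in [12] and [13], and the pruning of the dynamic program is the technique of Ibarra and Kim [14].

The results concern parallel time. The total work is a polynomial whose degree grows with $w$ and $d$, so the method does not compete with [6] on one processor. We also do not settle the question of Gärtner and Sprecher [15] on banded P-matrices that are not monotone.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. Parallel time refers to a shared-memory machine. Except in Theorems 4.5 and 5.1, a *step* is an arithmetic operation, a square root, a comparison, a spectral decomposition of a symmetric matrix of order at most $2d$, or a local solve as defined after Lemma 2.1.

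Section 2 contains the geometric and combinatorial lemmas, and Section 3 states the algorithm. Section 4 proves the convergence and complexity bounds. Section 5 gives examples and the hardness result.

## 2. Preliminaries

Let $u=(u_1,\dots,u_N)$ consist of blocks $u_j\in R^{d_j}$ with $d_j\le d$. We work with the inclusion

$$0\in Mu+q+T_1(u_1)\times\cdots\times T_N(u_N), \tag{2.1}$$

where each $T_j$ is maximal monotone with graph $\Gamma_j$. For a complementarity condition, $d_j=1$ and $T_j$ is the normal cone map of $R_+$, so that

$$\Gamma_j=\{(u_j,v_j):u_j\ge0,\ v_j\le0,\ u_jv_j=0\}. \tag{2.2}$$

Write $z=(u,v)$, $z_j=(u_j,v_j)$ and

$$\mathcal A=\{z:Mu+q+v=0\}.$$

Solving (2.1) means finding $z\in\mathcal A$ with $z_j\in\Gamma_j$ for all $j$.

For a pair $z=(u,v)$ of any dimension, put

$$Q(z)=u^Tv=\tfrac12z^TJz,\qquad J=\begin{pmatrix}0&I\\ I&0\end{pmatrix}.$$

Then $Q(z)=\sum_jQ(z_j)$ and $|Q(z)|\le\frac12\|z\|^2$. The form $Q$ is nonnegative on differences of points of $\Gamma_j$, and

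$$Q(z-z')=-(u-u')^TM(u-u')\qquad\text{for }z,z'\in\mathcal A. \tag{2.3}$$

Call a matrix $G$ *admissible* if $G^TJG=J$. Admissible matrices form a group and preserve $Q$. An example is $\mathrm{diag}(t,1/t)$ with $t>0$, which corresponds to replacing $\min\{x_i,F_i\}$ by $\min\{tx_i,F_i/t\}$.

Given centers $c_j$, admissible matrices $G_j$ and a number $\mu>0$, we use the *scaled coordinates*

$$\zeta_j=G_j(z_j-c_j)/\mu. \tag{2.4}$$

Denote the images of $\Gamma_j$ and $\mathcal A$ by $\hat\Gamma_j$ and $\hat{\mathcal A}$.

**Lemma 2.1.** *For each $s\in R^{d_j}$ there is exactly one point $\zeta_j(s)=(\hat u,\hat v)\in\hat\Gamma_j$ with $\hat u+\hat v=s$. Moreover, $\|\zeta_j(s)-\zeta_j(s')\|\le\|s-s'\|$.*

*Proof.* The map (2.4) is a bijection that multiplies $Q$ on differences by $\mu^{-2}$. Hence $\hat\Gamma_j$ is a maximal monotone graph, and the first assertion is Minty's theorem [16]. For $\Delta=\zeta_j(s)-\zeta_j(s')$ we have $\|s-s'\|^2=\|\Delta\|^2+2Q(\Delta)\ge\|\Delta\|^2$. ∎

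A *local solve* is the computation of one point $\zeta_j(s)$. It is a resolvent evaluation in at most $d$ unknowns. For the graph (2.2) it has a closed form, given in Remark 3.2.

The next lemma says that a set on whose differences $Q$ is small can be made small by an admissible matrix, although its diameter may be large.

**Lemma 2.2.** *Let $Y\subset R^{2e}$ be a finite set of vectors of norm at most 2, and let $p_0\in Y$. Suppose that*

$$0\le Q(p-p')\le\beta\qquad\text{for all }p,p'\in Y,$$

*and that $0<\delta\le\min\{1,\beta/12\}$. Then one can construct an admissible matrix $R$ such that*

$$\|R(\zeta-p_0)\|^2\le15e^2\beta\qquad\text{whenever }\mathrm{dist}(\zeta,Y)\le\delta. \tag{2.5}$$

*If $e=1$, one may take $R=\mathrm{diag}(t,1/t)$, where $t$ is an integer power of two and $\delta/10\le t^2\le10/\delta$.*

*Proof.* Among the vectors $p-p_0$, $p\in Y$, choose a basis of their span with the largest Gram determinant. Let $V$ have these vectors as columns. There are at most $2e$ columns, each of norm at most 4. By Cramer's rule, every $p-p_0$ is a combination of them with coefficients in $[-1,1]$. Put $W=[V,\ \delta I]$. Every $\zeta$ within $\delta$ of $Y$ then satisfies

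$$\zeta-p_0=W\lambda\quad\text{for some }\lambda\text{ with }\|\lambda\|^2\le2e+1.$$

For columns $y,y'$ of $V$, the number $y^TJy'=Q(y)+Q(y')-Q(y-y')$ has absolute value at most $2\beta$. Therefore

$$\omega:=\|W^TJW\|\le\|V^TJV\|+\delta\|V\|+\delta^2\le4e\beta+4\sqrt{2e}\,\delta+\delta^2\le5e\beta.$$

Let $L=(WW^T)^{1/2}$ and $O=L^{-1}W$. The rows of $O$ are orthonormal, and $LJL=O(W^TJW)O^T$. Thus $\|LJL\|\le\omega$.

The matrices $LJL$ and $J$ both have $e$ positive and $e$ negative eigenvalues. With $I_\pm=\mathrm{diag}(I,-I)$ we can therefore write

$$LJL=U^T\Sigma I_\pm\Sigma U,\qquad I_\pm=U_0^TJU_0,$$

where $U,U_0$ are orthogonal and $\Sigma$ is positive diagonal with $\|\Sigma\|^2\le\omega$. Set $R=U_0\Sigma UL^{-1}$. Then $R^TJR=J$, and

$$\|RW\lambda\|^2=\|\Sigma UO\lambda\|^2\le5e\beta(2e+1)\le15e^2\beta.$$

Now let $e=1$. Since $Q\ge0$ on differences, $Y$ is totally ordered componentwise. The difference $(\ell_1,\ell_2)$ of its largest and smallest points satisfies $0\le\ell_i\le4$ and $\ell_1\ell_2\le\beta$. Hence

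$$(\ell_1+\delta)(\ell_2+\delta)\le\beta+9\delta\le2\beta.$$

Choose a power of two $t$ with $t^2$ within a factor 2 of $(\ell_2+\delta)/(\ell_1+\delta)$. It lies in the stated range, and the left side of (2.5) is at most $t^2(\ell_1+\delta)^2+t^{-2}(\ell_2+\delta)^2\le5\beta$. ∎

We next describe the structure required of $M$. For a set $B$ of blocks, $B^c$ is its complement, and $M_{B,B^c}$ is the corresponding submatrix.

**Definition 2.3.** *A partition tree is a rooted binary tree whose leaves are the blocks $1,\dots,N$. A node is identified with the set $B$ of leaves below it. The tree has width at most $r$ for $M$ if every node satisfies*

$$\mathrm{rank}\,M_{B,B^c}+\mathrm{rank}\,M_{B^c,B}\le r.$$

**Lemma 2.4.** *Fix $w$. Suppose that the graph joining blocks $i$ and $j$ when $M_{ij}$ or $M_{ji}$ is nonzero has treewidth at most $w$. Then a partition tree of height $O(\log N)$ and width at most $6d(w+1)$ can be found in $O(\log^2N)$ parallel steps on polynomially many processors.*

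*Proof.* Bodlaender and Hagerup [17] construct, within these bounds, a rooted binary tree decomposition of height $O(\log N)$ whose bags have at most $3w+3$ vertices. Assign each vertex to the highest bag containing it. Working upwards, at each bag first unite the sets built at its children, and then add the vertices assigned to the bag one at a time. Empty sets are omitted. This gives a partition tree of height $O(\log N)$.

Let $B$ be a set formed at a bag $X$. It contains all vertices assigned strictly below $X$. A neighbor of a vertex of $B$ occurs in $X$ or in a bag below $X$, so it belongs to $B\cup X$. Thus $B$ has at most $3w+3$ outside neighbors, and both ranks are at most $(3w+3)d$. For a leaf, both are at most $d$. ∎

Substituting (2.4) into the definition of $\mathcal A$ gives $\hat{\mathcal A}=\{\zeta:K\zeta=\hat q\}$, where $K$ has full row rank. Put

$$P=K^T(KK^T)^{-1}K,\qquad b=K^T(KK^T)^{-1}\hat q,\qquad f(\zeta)=\|P\zeta-b\|^2. \tag{2.6}$$

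Then $P$ is the orthogonal projector onto the normal space of $\hat{\mathcal A}$, the vector $b$ is the point of $\hat{\mathcal A}$ nearest to the origin, and $f(\zeta)=\mathrm{dist}(\zeta,\hat{\mathcal A})^2$.

**Lemma 2.5.** *If $B$ is a node of a partition tree of width at most $r$, then $\mathrm{rank}\,P_{B^c,B}\le r$ for every choice of the $c_j$, $G_j$ and $\mu$.*

*Proof.* The normal space of $\mathcal A$ consists of the pairs $(M^T\lambda,\lambda)$. Such a pair is supported on $B$ exactly when $\lambda_{B^c}=0$ and $(M_{B,B^c})^T\lambda_B=0$. The same holds with $B$ and $B^c$ exchanged. Hence the normal vectors supported on $B$, together with those supported on $B^c$, span a subspace of codimension at most $r$ in the normal space.

The change of coordinates (2.4) acts blockwise, so this remains true for $\hat{\mathcal A}$. Consequently $P=P_1+P_2+P_3$, where $P_1$ and $P_2$ project onto the two subspaces and $P_3$ has rank at most $r$. Only $P_3$ contributes to $P_{B^c,B}$. ∎

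**Lemma 2.6.** *Let a partition tree of width at most $r$ and height $O(\log N)$ be given. Let $Z_j\subset R^{2d_j}$ be nonempty finite sets of vectors of norm at most 2, and let $\tau>0$. One can compute $\zeta\in Z:=Z_1\times\cdots\times Z_N$ with*

$$f(\zeta)\le\min_Zf+6dN^2\tau. \tag{2.7}$$

*Suppose that $d$ and $r$ are fixed, and that $1/\tau$ and all $|Z_j|$ are polynomially bounded in $N$. Given $P$ and $b$, the computation then takes $O(\log^2N)$ parallel steps on $N^{O(1)}$ processors.*

*Proof.* For a node $B$ and $y\in\prod_{j\in B}Z_j$, define

$$f_B(y)=y^TP_{B,B}y-2b_B^Ty,\qquad\sigma_B(y)=P_{B^c,B}\,y.$$

Since $Pb=b$, we have

$$f(\zeta)=f_B(\zeta_B)+2\zeta_{B^c}^T\sigma_B(\zeta_B)+\text{terms independent of }\zeta_B. \tag{2.8}$$

Call $y$ and $y'$ equivalent if $\lfloor\sigma_B(y)/\tau\rfloor=\lfloor\sigma_B(y')/\tau\rfloor$ componentwise.

We build a list at each node. At leaf $j$ it is $Z_j$. At an internal node, form all concatenations of members of the two children's lists, and keep one minimizer of $f_B$ from each equivalence class. At the root there is a single class, and we return its representative.

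To prove (2.7), start with a minimizer of $f$ on $Z$. Visit the internal nodes, children before parents. When $B$ is visited, the current vector restricted to $B$ is one of the concatenations formed there. Replace this restriction by its representative. Then $f_B$ does not increase, and $\sigma_B$ changes by at most $\tau\sqrt{2dN}$ in norm. As $\|\zeta_{B^c}\|\le2\sqrt N$, formula (2.8) shows that $f$ increases by at most $4\sqrt{2d}\,N\tau\le6dN\tau$. After $N-1$ replacements we have the returned vector.

It remains to bound the lists. By Lemma 2.5, the vectors $\sigma_B(y)$ lie in a subspace of dimension at most $r$. Their norms are at most $2\sqrt N$, since $\|P\|\le1$. A class is therefore determined by the truth values of at most

$$\nu=2dN(4\sqrt N/\tau+3)$$

affine inequalities on this subspace. By the standard bound for hyperplane arrangements, there are at most $(\nu+1)^r$ classes.

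All lists thus have polynomial size. A node is processed in $O(\log N)$ steps by evaluating all concatenations, and comparing all pairs of them, in parallel. Nodes at the same height are processed together. ∎

## 3. Algorithm

The algorithm maintains the neighborhoods

$$\{z_j:\|G_j(z_j-c_j)\|\le\mu_k\},\qquad j=1,\dots,N,$$

which are unit balls in the scaled coordinates. The parameter $\mu_k$ is common to all blocks, as the smoothing parameter is in [1].

**Algorithm 3.1.** *(Rescaling Method)*

**(S.0)** Choose $\theta\in(0,\frac12]$ and $\mu_0>0$. Let $\delta$ be the largest integer power of two with $\delta\le\theta^2/(200d^2N)$. Set $c_j:=0$ and $G_j:=I$ for all $j$, and $k:=0$.

**(S.1)** With $\mu=\mu_k$, compute $P$ and $b$ from (2.6). Let $z^k=(u^k,v^k)$ be the point of $\mathcal A$ whose scaled coordinates are $b$.

**(S.2)** For each $j$, compute the points

$$\zeta_j(s),\qquad s\in(\delta/d)\,\mathbb Z^{d_j}\cap[-2,2]^{d_j}.$$

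Let $Z_j$ consist of those with norm at most 2.

**(S.3)** For each $j$ and each $p\in Z_j$, apply Lemma 2.6 with $\tau=\delta^3$ and with $Z_j$ replaced by $\{p\}$. Let $Y_j$ be the set of those $p$ for which the returned vector satisfies $f\le2N\delta^2$.

**(S.4)** For each $j$, choose $p_j\in Y_j$. Let $R_j$ be the matrix given by Lemma 2.2 for $Y_j$, $p_j$ and $\beta=12N\delta$. Update, in this order,

$$c_j:=c_j+\mu_kG_j^{-1}p_j,\qquad G_j:=R_jG_j.$$

**(S.5)** Set $\mu_{k+1}:=\theta\mu_k$ and $k:=k+1$. Go to (S.1).

The number of iterations can be fixed in advance from the bound (4.2) below.

**Remark 3.2.** For a block with graph (2.2) we use the diagonal matrices of Lemma 2.2. Then $\hat\Gamma_j=\Gamma_j-\gamma$, where $\gamma=(\gamma_1,\gamma_2)=G_jc_j/\mu_k$, and

$$\zeta_j(s)=(\max\{\ell,0\},\min\{\ell,0\})-\gamma,\qquad\ell=s+\gamma_1+\gamma_2. \tag{3.1}$$

So the algorithm uses only rational operations on a linear complementarity problem.

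**Remark 3.3.** In the original coordinates, a neighborhood may keep its diameter for many iterations while it becomes thinner. The algorithm can thus make progress before the solution is located along the ill-conditioned directions.

## 4. Convergence Analysis

We first treat a strongly monotone inclusion.

**Assumption A.**

(i) There is $m>0$ such that $u^TMu\ge m\|u\|^2$ for all $u$.

(ii) The solution $u^*$ of (2.1) and the point $z^*=(u^*,-Mu^*-q)$ satisfy $\|z_j^*\|\le\mu_0$ for all $j$.

Under (i), the operator in (2.1) is maximal monotone and strongly monotone, so $u^*$ exists and is unique. The modulus $m$ will enter the iteration count only through its logarithm. This allows us to remove (i) afterwards by regularization.

**Lemma 4.1.** *Under Assumption A, Algorithm 3.1 is well defined, and at the start of every iteration $k$,*

$$\|G_j(z_j^*-c_j)\|\le\mu_k,\qquad j=1,\dots,N. \tag{4.1}$$

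*Proof.* For $k=0$ this is (ii). Suppose that (4.1) holds, and let $\zeta^*$ be the scaled coordinates of $z^*$. Then $\zeta^*\in\hat{\mathcal A}$, $\zeta_j^*\in\hat\Gamma_j$ and $\|\zeta_j^*\|\le1$.

We first show that a point near $\zeta_j^*$ is kept. We have $\zeta_j^*=\zeta_j(s^*)$ for some $s^*$ with $\|s^*\|\le\sqrt2$. Some grid point in (S.2) lies within $\delta/2$ of $s^*$. By Lemma 2.1, there is $\bar\zeta_j\in Z_j$ with $\|\bar\zeta_j-\zeta_j^*\|\le\delta$. It follows that $f(\bar\zeta)\le N\delta^2$. The error term in (2.7) is $6dN^2\delta^3\le N\delta^2$. Hence $\bar\zeta_j\in Y_j$ for every $j$. In particular, $Y_j$ is nonempty and $\mathrm{dist}(\zeta_j^*,Y_j)\le\delta$.

Next we verify the hypothesis of Lemma 2.2. Let $p,p'\in Y_j$, and let $\zeta,\zeta'$ be the vectors returned for them in (S.3). Put $\Delta=\zeta-\zeta'$ and $\Delta^0=\Delta-P\Delta$. Then

$$\|\Delta^0\|\le\|\Delta\|\le4\sqrt N,\qquad\|P\Delta\|\le\sqrt{f(\zeta)}+\sqrt{f(\zeta')}\le2\sqrt{2N}\,\delta.$$

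The vector $\Delta^0$ is a difference of two points of $\hat{\mathcal A}$. By (2.3) and the admissibility of the $G_i$, we have $Q(\Delta^0)\le0$. Therefore

$$\sum_{i=1}^NQ(\Delta_i)=Q(\Delta^0)+\tfrac12(\Delta+\Delta^0)^TJP\Delta\le\|\Delta\|\,\|P\Delta\|\le12N\delta.$$

Each term on the left is nonnegative, because $\zeta_i,\zeta_i'\in\hat\Gamma_i$. The $j$th term gives $0\le Q(p-p')\le12N\delta=\beta$.

Lemma 2.2 now yields

$$\|R_j(\zeta_j^*-p_j)\|^2\le180d^2N\delta\le\theta^2.$$

After the update in (S.4), the vector $G_j(z_j^*-c_j)$ equals $\mu_kR_j(\zeta_j^*-p_j)$. Its norm is at most $\mu_{k+1}$. ∎

**Theorem 4.2.** *Under Assumption A, the iterates of Algorithm 3.1 satisfy*

$$\|u^k-u^*\|\le\theta^k\mu_0\sqrt{\frac{N}{2m}},\qquad k=0,1,2,\dots \tag{4.2}$$

*Proof.* The point $b$ is the projection of the origin onto $\hat{\mathcal A}$, and $\zeta^*\in\hat{\mathcal A}$. By Lemma 4.1, $\|b-\zeta^*\|\le\|\zeta^*\|\le\sqrt N$. From (2.3) we obtain

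$$m\|u^k-u^*\|^2\le-Q(z^k-z^*)=-\mu_k^2\,Q(b-\zeta^*)\le\tfrac12N\mu_k^2.\qquad∎$$

The structure of $M$ matters only for the cost of an iteration.

**Theorem 4.3.** *Fix $d$ and $r$, and let Assumption A hold. Suppose that a partition tree of width at most $r$ and height $O(\log N)$ is given, and that $\theta\ge1/(2N)$. Then each iteration takes $O(\log^2N)$ parallel steps on $N^{O(1)}$ processors. The constants depend only on $d$ and $r$.*

*Proof.* We have $1/\delta=O(N^3)$. Step (S.1) consists of matrix products and one inversion of order at most $dN$. By Csanky's algorithm [18], it takes $O(\log^2N)$ steps on polynomially many processors.

Step (S.2) consists of at most $N(4d/\delta+1)^d$ independent local solves. Step (S.3) consists of at most that many independent applications of Lemma 2.6.

In (S.4), the basis required by Lemma 2.2 is found by testing all subsets of at most $2d$ vectors in parallel. The rest of that construction involves matrices of fixed size. For the diagonal construction, there are only $O(\log N)$ candidates for $t$. ∎

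We now return to the complementarity problem. Stack the matrices $E_l$ into $E$ and the terms $\Phi_l$ into $\Phi$, so that (1.2) reads $F(x)=Ax+a+E^T\Phi(Ex)$.

**Theorem 4.4.** *Fix $w$ and $d$. Let $F$ be as in (1.2), with a graph of treewidth at most $w$ on $N\ge2$ vertices. Suppose that NCP$(F)$ has a solution $x^*$, and that a number $\Lambda\ge2$ is given which bounds*

$$\|A\|,\quad\|a\|,\quad\|E\|,\quad\mathrm{Lip}(\Phi),\quad\|(x^*,\Phi(Ex^*))\|.$$

*For any $\varepsilon\in(0,1)$, a point $x$ with $\|H(x)\|\le\varepsilon$ is obtained from*

$$O\Bigl(1+\frac{\log(\Lambda/\varepsilon)}{\log N}\Bigr) \tag{4.3}$$

*iterations of Algorithm 3.1. The whole computation takes $O(\log N\cdot\log(N\Lambda/\varepsilon))$ parallel steps on $N^{O(1)}$ processors. The constant in (4.3) is absolute, and the other constants depend only on $w$ and $d$.*

*Proof.* Take $u=(x,g)$, with one block for each variable $x_i$ and one block $g_l$ for each term. Give $x_i$ the graph (2.2), and give $g_l$ the maximal monotone operator $\Phi_l^{-1}$. Set

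$$M=\begin{pmatrix}A&E^T\\-E&0\end{pmatrix}+mI,\qquad q=\begin{pmatrix}a\\0\end{pmatrix},\qquad m=\frac{\varepsilon}{4\Lambda^3}.$$

Assumption A(i) holds. The block graph of $M$ is the graph of $F$, so Lemma 2.4 supplies the partition tree.

Let $u^*=(\tilde x,\tilde g)$ solve (2.1). The point $\bar u=(x^*,\Phi(Ex^*))$ solves the same inclusion with $m=0$. Monotonicity gives $\langle-mu^*,u^*-\bar u\rangle\ge0$, and hence $\|u^*\|\le\|\bar u\|\le\Lambda$. Also

$$\|Mu^*+q\|\le(2\Lambda+1)\Lambda+\Lambda\le3\Lambda^2.$$

Thus A(ii) holds if $\mu_0$ is a power of two in $[4\Lambda^2,8\Lambda^2]$.

Written out, the inclusion says

$$\min\{\tilde x,\ (A+mI)\tilde x+a+E^T\tilde g\}=0,\qquad\tilde g=\Phi(E\tilde x-m\tilde g).$$

Since the minimum is nonexpansive in its second argument,

$$\|H(\tilde x)\|\le m\|\tilde x\|+\|E\|\,\|\Phi(E\tilde x)-\tilde g\|\le m\Lambda+m\Lambda^3\le\varepsilon/2.$$

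The map $H$ has Lipschitz constant at most $1+\Lambda+\Lambda^3\le2\Lambda^3$. It therefore suffices to reach $\|u^k-u^*\|\le\varepsilon/(4\Lambda^3)$ and return the $x$-part of $u^k$.

Choose $\theta$ as a power of two in $[1/(2N),1/N]$. Theorem 4.2 gives (4.3), and Theorem 4.3 gives the remaining bounds. ∎

For linear problems, no operations on real numbers are needed.

**Theorem 4.5.** *Fix $w$. Let $F(x)=Ax+a$, where $A$ is positive semidefinite and its graph has treewidth at most $w$. Suppose that $\Lambda\ge2$ bounds $\|A\|$, $\|a\|$ and the norm of some solution, and let $\varepsilon\in(0,1)$. Assume that $A,a,\Lambda,\varepsilon$ are rational, with total binary length $\mathcal L$. Then a rational point $x$ with $\|H(x)\|\le\varepsilon$ can be computed deterministically, in the bit model, in parallel time*

$$\log(\Lambda/\varepsilon)\cdot(\log\mathcal L)^{O(1)}$$

*on $\mathcal L^{O(1)}$ processors.*

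*Proof.* Use the construction of Theorem 4.4 with $d=1$, together with Remark 3.2. The numbers $\theta$, $\delta$ and $\mu_k$ are powers of two. Each $R_j$ is diagonal, and its entries are powers of two with exponents of size $O(\log N)$.

Put $\gamma=G_jc_j/\mu_k$. Steps (S.4) and (S.5) replace $\gamma$ by $\theta^{-1}R_j(\gamma+p_j)$. By (3.1), this is obtained from $\gamma$ and a grid value by additions, comparisons and shifts by $O(\log N)$ binary places.

Consequently, after $k$ iterations all centers, scalings and samples are dyadic rationals with $O((k+1)\log N+\log\Lambda)$ bits. By (4.3), this is $O(\mathcal L)$.

The entries of $P$ and $b$ are computed afresh from these numbers and the input. They are ratios of integers of polynomial length with a common denominator. Determinants and adjugates of integer matrices are computable in polylogarithmic time on polynomially many processors [19], as are iterated sums, products of two integers and comparisons. Hence an iteration takes time $(\log\mathcal L)^{O(1)}$, and (4.3) completes the proof. ∎

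In particular, these problems lie in NC whenever $\log(\Lambda/\varepsilon)$ is bounded by a fixed power of $\log\mathcal L$.

## 5. Examples and a Hardness Result

We report no numerical experiments, since the processor bounds are too large for the algorithm to be practical as stated. The following examples indicate the scope of the theorems.

**Example 1.** *Linear and convex quadratic programs.* Consider

$$\min\ \tfrac12\xi^TC\xi+c^T\xi\quad\text{subject to}\quad D\xi\ge h,\ \xi\ge0,$$

where $C$ is symmetric positive semidefinite. The optimality conditions have the form (1.1) with

$$A=\begin{pmatrix}C&-D^T\\D&0\end{pmatrix},\qquad a=\begin{pmatrix}c\\-h\end{pmatrix}.$$

Theorem 4.5 applies to solvable instances for which the graph of this matrix has bounded treewidth. This includes multistage programs with boundedly many variables and constraints per stage, when only consecutive stages are coupled. The computed point satisfies all primal and dual constraints up to $\varepsilon$, and $|x^TF(x)|\le\varepsilon\|\max\{x,F(x)\}\|$.

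**Example 2.** *Variational inequalities.* Let $X=X_1\times\cdots\times X_N$, where the $X_j$ are nonempty closed convex sets of dimension at most $d$, such as small second-order or semidefinite cones. If $T_j$ is the normal cone map of $X_j$, then (2.1) is the affine variational inequality on $X$. Under their hypotheses, Theorems 4.2 and 4.3 require only local solves for the sets $X_j$. No barrier function or smoothness of the boundary is used.

It remains to ask whether the factor $\log(\Lambda/\varepsilon)$ in Theorem 4.5 can be removed. The next result shows that this is unlikely, even for diagonally dominant matrices. Its proof stores bits in the digits of one number, a device used by Siegelmann and Sontag [20].

**Theorem 5.1.** *Consider rational problems $F(x)=Ax+a$ in which $A_{ij}=0$ for $|i-j|>11$, the matrix $A$ is strictly diagonally dominant, $\|I-A\|\le1/3$, and $\Lambda=2$ is a valid bound. Computing $x$ with $\|H(x)\|\le2^{-5n-2}$ for these problems is P-hard under logarithmic-space reductions. Hence the time in Theorem 4.5 cannot be replaced by $(\log\mathcal L)^{O(1)}$ unless NC = P.*

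*Proof.* Evaluating a Boolean circuit of constants and NOR gates is P-complete [21]. Let the gate values, in topological order, be $\pi_1,\dots,\pi_s$. We evaluate the circuit by a straight-line program with six registers $S,U,X,Y,V_1,V_2$, initially zero. Each instruction assigns to one register the positive part of an affine function of the registers.

Before gate $k$ is processed, $S=\sum_{l<k}4^{-l}\pi_l$. To read $\pi_l$, set $U:=S$ and repeat $l$ times

$$V_1:=(8U-1)_+,\quad V_2:=(8U-2)_+,\quad X:=(V_1-V_2)_+,\quad U:=(4U-X)_+.$$

If the leading base-four digit of $U$ is 0, then $U<1/12$ and $X$ becomes 0. If it is 1, then $U\ge1/4$ and $X$ becomes 1. In both cases that digit is then shifted out of $U$. So at the end $X=\pi_l$.

For a NOR gate, read the first input, copy it to $Y$, read the second input, and set $X:=(1-X-Y)_+$. For a constant, set $X$ directly. Then set $S:=(S+4^{-k}X)_+$.

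The program has $O(s^2)$ instructions, and all registers remain in $[0,2]$. List the six register values after each instruction as $\xi_1,\dots,\xi_n$. They satisfy

$$\xi_i=\Bigl(\eta_i+\sum_{i-11\le j<i}\alpha_{ij}\xi_j\Bigr)_+,\qquad|\alpha_{ij}|\le8,\quad|\eta_i|\le2.$$

Let $\lambda=1/32$. Define $A_{ii}=1$, $A_{ij}=-\lambda^{i-j}\alpha_{ij}$ for $i-11\le j<i$, all other entries zero, and $a_i=-\lambda^i\eta_i$. These data can be written in logarithmic space. The absolute row and column sums of $I-A$ are at most $8/31$, so $A$ is strictly diagonally dominant and $\|I-A\|\le1/3$.

We have $H(x)=x-((I-A)x-a)_+$. Hence $x_i^*=\lambda^i\xi_i$ is a solution, and $\|a\|,\|x^*\|\le1$. Since $x\mapsto((I-A)x-a)_+$ is a contraction with factor $1/3$,

$$\|x-x^*\|\le\tfrac32\|H(x)\|.$$

If $\|H(x)\|\le\lambda^n/4$, then $\lambda^{-i}x_i$ is within $3/8$ of $\xi_i$ for every $i$. This determines the value of the last gate. ∎
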